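# A Sharp Momentum Window for Algorithms of the Adam Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Xu, Yin, Jin and Yang showed that an increasing momentum parameter $1-\beta_t$ makes every Adam-style method with a bounded scaling factor find stationary points. Their $\beta_t$ decays at the same rate as the step size $\eta_t$. We ask whether the two rates must match if the whole family is to find local minima. They must, up to a logarithm. For $L$-smooth objectives and scalings with spectrum in $[c_l,c_u]$, we prove under regularity assumptions that every member converges almost surely to second-order stationary points when
$$
\limsup_t L(\sqrt{c_u}-\sqrt{c_l})^2\frac{\eta_t}{\beta_t}<1
\qquad\text{and}\qquad
\sum_t\eta_te^{-K\beta_t/\eta_t}=\infty\quad\text{for all }K>0 .
$$
Both conditions are sharp. Beyond the first threshold, some member diverges on a quadratic; the constant is exact for matrix scalings and within an absolute factor for diagonal ones. If the second condition fails, Adam itself can converge to a local maximum despite nondegenerate noise.

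## 1. Introduction

Adam [1] and its variants combine a moving average of stochastic gradients with an adaptive rescaling of the step. Following Guo et al. [2], we treat them as one family:
$$
\text{Adam-style:}\qquad
\begin{cases}
v_{t+1}=(1-\beta_t)v_t+\beta_t\,\mathcal O_F(x_t),\\
x_{t+1}=x_t-\eta_tS_tv_{t+1}.
\end{cases}\tag{1}
$$
Here $\mathcal O_F$ is an unbiased gradient oracle. The scaling $S_t$ has eigenvalues in $[c_l,c_u]$ and may depend arbitrarily on the past and the current sample. Adam uses
$$
u_{t+1}=(1-\beta_t')u_t+\beta_t'\,\mathcal O_F(x_t)^2,\qquad S_t=\operatorname{diag}\big(1/(\sqrt{u_{t+1}}+G_0)\big).\tag{2}
$$

With fixed momentum parameters, Adam can fail to converge [3]. One remedy is a long second-moment memory [4]. The remedy in [2] is to let $\beta_t$ decrease in proportion to $\eta_t$, and it works for every bounded scaling. That analysis concerns the gradient norm, and its constant-parameter version only bounds $\eta/\beta$ from above. This raises the following question.

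*For which schedules $(\eta_t,\beta_t)$ does every member of the family both converge and avoid saddle points?*

Saddle avoidance for stochastic approximation goes back to Pemantle [5] and Brandière and Duflo [6]. Liu and Yuan [7] treat momentum methods without scaling, and Qiu et al. [8] weaken the usual noise assumptions through a pathwise Lyapunov–Perron argument. For adaptive methods, Staib et al. [9] study scalings that track a fixed function of the iterate. The closest result we know is that of Barakat et al. [10]. They prove avoidance for Adam when both $\beta_t$ and $\beta_t'$ are of order $\eta_t$, so that the scaling settles down and an invariant manifold theorem applies. In the negative direction, Ziyin et al. [11] show that AMSGrad can converge to a local maximum at which the noise vanishes. These results do not cover a scaling that keeps fluctuating with the samples, as (2) does for fixed $\beta'$.

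We show that such a scaling can do harm in two ways.

- **The momentum increases too fast.** The iterate then oscillates, and a varying scaling can feed the oscillation.
- **The momentum increases too slowly.** The scaling can then turn the fluctuations of $v_t$, which have size $\sqrt{\beta_t}$, into a force toward a saddle. To overcome it, the noise must keep an average of order $\sqrt{\beta_t}$ for about $1/\eta_t$ steps. This has probability $e^{-\Theta(\beta_t/\eta_t)}$.

Between these regimes the whole family succeeds. For $\eta_t\propto t^{-a}$ and $\beta_t\propto t^{-b}$ with $a,b\in(0,1)$, only $a=b$ is safe. Table 1 gives a comparison.

The key to the positive result is to use one descent inequality twice. Applied to $F$, it gives convergence. Applied to a linear perturbation of $F$ under a change of measure, it gives escape from saddles. No invariant manifold is needed.

**Table 1.** Comparison with previous results.

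| Work | Scaling | First-moment weight $\beta_t$ | Avoids strict saddles? |
|---|---|---|---|
| This work | any bounded | condition (A) below | if and only if (B) holds |
| [2] | any bounded diagonal | $\propto\eta_t$ | not addressed |
| [10] | (2) with $\beta_t'$ of order $\eta_t$ | of order $\eta_t$ | yes |
| [9] | tracks a function of $x_t$ | no momentum | yes |
| [7] | none | constant | yes |

## 2. Notations and Preliminaries

**Notations and Definitions.** We write $\|\cdot\|$ for the Euclidean or spectral norm. The initial values $x_0,v_0$ are deterministic. The history before the call $\mathcal O_F(x_t)$ is $\mathcal F_t$, and $\mathrm E_t$ is the conditional expectation given $\mathcal F_t$. Put
$$
g_t=\nabla F(x_t),\quad \xi_t=\mathcal O_F(x_t)-g_t,\quad D_t=\|v_t\|^2+\|g_t\|^2,\quad \gamma_t=\frac{\eta_t}{\beta_t},\quad \chi=(\sqrt{c_u}-\sqrt{c_l})^2 .
$$
The letters $c,C$ denote positive deterministic constants that do not depend on time and may change between lines.

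**Definition 1.** A critical point $z$ of $F$ is *second-order stationary* if $\nabla^2F(z)\succeq0$. Otherwise it is a *strict saddle*.

We use the following standard consequence of the data processing inequality for relative entropy.

**Lemma 1 (Change of measure).** For probability measures $\tilde{\mathrm P}\ll\mathrm P$ and an event $A$ with $\tilde{\mathrm P}(A)>0$,
$$
\tilde{\mathrm P}(A)\log\frac1{\mathrm P(A)}\le \mathrm{KL}(\tilde{\mathrm P}\,\|\,\mathrm P)+\log2 .
$$

## 3. A Sharp Analysis of the Adam Family with an Increasing Momentum Parameter

We consider $\min_{x\in\mathbb R^d}F(x)$ under the following conditions.

**Assumption 1.**

- (i) $F$ is $C^2$ and bounded below, $\nabla F$ is $L$-Lipschitz, and $\liminf_{\|x\|\to\infty}\|\nabla F(x)\|>0$.
- (ii) Near each critical point $z$, $|F(x)-F(z)|\le C_z\|\nabla F(x)\|^2$ for some constant $C_z$.
- (iii) $\mathrm E_t\xi_t=0$, $\|\xi_t\|\le\sigma$, and $\Sigma_t:=\mathrm E_t[\xi_t\xi_t^\top]\succeq\sigma_0^2I$ for some $\sigma_0>0$.

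**Remark:** Condition (ii) holds for Morse functions, whose critical points are nondegenerate. It also holds for Morse–Bott functions, so manifolds of saddles are allowed. The covariance bound can be enforced by adding independent noise. As in [2], the oracle need not be continuous in $x$.

**Assumption 2.** $S_t$ is symmetric and $\mathcal F_{t+1}$-measurable, and $c_lI\preceq S_t\preceq c_uI$ with $0<c_l<c_u$.

**Remark:** This covers Adabound. For bounded oracles it also covers Adam with any $\beta_t'$, AMSGrad, AdaFom and Adam$^+$ [2, Table 2]. Non-diagonal scalings are allowed as well.

**Assumption 3.** The sequences $\eta_t>0$ and $\beta_t\in(0,1)$ are deterministic and nonincreasing, with $\beta_t\to0$ and $\eta_t\log t\to0$. Both $1-\eta_{t+1}/\eta_t$ and $1-\beta_{t+1}/\beta_t$ are $o(\min\{\eta_t,\beta_t\})$.

**Remark:** This includes powers of $t$ with exponents in $(-1,0)$, with or without logarithmic factors. Each of $\eta_t$, $\beta_t$ and $\sqrt{\eta_t\beta_t}$ has an infinite sum, because its reciprocal has increments $o(1)$.

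The two edges of the window are
$$
\limsup_{t\to\infty}L\chi\,\eta_t/\beta_t<1,\tag{A}
$$
$$
\sum_t\eta_t\exp(-K\beta_t/\eta_t)=\infty\quad\text{for every }K>0.\tag{B}
$$

We first present the key lemma. Under (A), fix $\Gamma<1/\chi$ and $\vartheta\in(0,1)$ such that $L\gamma_t\le\vartheta\Gamma$ for large $t$. With $n=\Gamma\sqrt{c_lc_u}$, define
$$
Q(v,g)=\frac{\|(1+n)v-g\|^2+n(1+n)\|v\|^2}{2\Gamma(1+2n)},\qquad W_t=F(x_t)+\gamma_tQ(v_t,g_t).
$$

**Lemma 2 (Pathwise descent).** Suppose $\nabla F$ is $L$-Lipschitz, and Assumptions 2, 3 and (A) hold. There is $\alpha>0$ such that, for all large $t$ and every value of $\xi_t$ with $\|\xi_t\|\le2\sigma$,
$$
W_{t+1}\le W_t-2\alpha\eta_tD_t+\eta_t\langle\ell(v_t,g_t),\xi_t\rangle+C\eta_t\beta_t,
\qquad |W_{t+1}-W_t|\le C\eta_t(D_t+1).
$$
Here $\ell$ is a fixed linear map. The constants and the starting time depend only on $L,\sigma,c_l,c_u$ and the schedule.

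**Remark:** The quantity $\chi$ is the one that the circle criterion [12] produces for a damped linear oscillator with varying stiffness. Sector inequalities of this kind are standard in the analysis of optimization methods [13]. Lemma 2 obtains the same constant for all smooth nonconvex objectives.

With this lemma we establish convergence and saddle avoidance.

**Theorem 1.** Suppose Assumptions 1–3 and (A) hold. Then almost surely $(x_t)$ is bounded, $\nabla F(x_t)\to0$, and the limit points of $(x_t)$ form a connected set on which $F$ is constant.

**Theorem 2.** If (B) also holds, then almost surely every limit point is second-order stationary. In particular, if $F$ is Morse, then $x_t$ converges almost surely to a local minimizer.

**Remark:** The decreasing schedule of [2] has $\eta_t/\beta_t=\sqrt{c_l}/(2Lc_u^{3/2})$ for large $t$, and it satisfies both conditions. With that schedule and a bounded oracle, Adam therefore avoids strict saddles for every choice of $\beta_t'$. Condition (A) permits a ratio larger by a factor of at least $2\sqrt{c_u/c_l}$.

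The next two theorems show that the conditions are sharp.

**Theorem 3.** Suppose Assumption 3 holds. Let $F(x)=L\|x\|^2/2$ and $v_0=0$. In each case below there is a scaling satisfying Assumption 2 for which $(x_t)$ is unbounded, for every sufficiently large $\|x_0\|$ and every noise sequence with $\|\xi_t\|\le\sigma$.

- (a) $d=2$ and $\liminf_tL\chi\eta_t/\beta_t>1$.
- (b) $d=1$ and $\liminf_tL\chi\eta_t/\beta_t>2^{15}$.

**Theorem 4.** Suppose Assumption 3 holds.

(a) Let Assumption 1 hold, let $z$ be any critical point, and let $\lambda>0$ satisfy $\|\nabla F(x)\|_\infty\le\lambda\|x-z\|_\infty$ near $z$. Use the diagonal scaling
$$
s_{t,i}=c_u\ \text{ if }(x_{t,i}-z_i)v_{t,i}>0,\qquad s_{t,i}=c_l\ \text{ otherwise.}\tag{3}
$$
There is $c_*>0$, depending only on $c_l,c_u,\sigma,\sigma_0$, with the following property. If $\sum_t\eta_t\exp(-c_*\beta_t/(\lambda\eta_t))<\infty$, then there are numbers $\epsilon_k\to0$ such that
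$$
\mathrm P(x_t\to z\mid\mathcal F_k)\ge1-\epsilon_k\quad\text{whenever }\ \|x_k-z\|_\infty,\ \|v_k\|_\infty\le\beta_k^{3/4}.
$$

(b) Suppose (B) fails. For every $L$ there is a one-dimensional problem satisfying Assumption 1, with i.i.d. additive noise, on which the method (3) converges to a nondegenerate local maximum with positive probability, from $v_0=0$ and a suitable $x_0$.

(c) If (B) fails, the conclusion of (b) also holds for Adam (2), with $u_0=0$ and any fixed $\beta'\in(0,1)$ and $G_0>0$. In this case the additive noise is replaced by a bounded two-point oracle whose law depends only on the query point.

Call a schedule *safe* for $(L,c_l,c_u)$ if the conclusions of Theorems 1 and 2 hold for all problems, scalings and initial values allowed by Assumptions 1 and 2. The four theorems give the following answer to our question.

**Corollary 1.** Suppose Assumption 3 holds and $L\chi\eta_t/\beta_t$ has a limit in $[0,\infty]$ other than $1$. Then the schedule is safe if and only if (A) and (B) hold.

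**Remark:** Table 2 lists the main cases. When $b<a$, the series in Theorem 4(a) converges for every $\lambda$. Every critical point of every admissible problem then attracts some member of the family. Schedules with $b>a$ are used in [14] together with a stabilization condition on the scaling, and Theorem 3 shows that boundedness alone would not suffice for them.

**Table 2.** Behavior of the family for $\eta_t=\eta_0(t+1)^{-a}$, where $a,b\in(0,1)$.

| $\beta_t$ for large $t$ | Outcome |
|---|---|
| $\propto(t+1)^{-b}$ with $b>a$ | a diagonal member diverges |
| $M\eta_t$ with $M<L\chi$ | a matrix member diverges |
| $M\eta_t$ with $M>L\chi$ | safe |
| $\propto\eta_t\log^pt$ with $0<p<1$ | safe |
| $\propto\eta_t\log^pt$ with $p\ge1$, or $\propto(t+1)^{-b}$ with $b<a$ | Adam can converge to a local maximum |

## 4. Conclusion & Discussion

We have determined, apart from boundary cases, which regular schedules bring the whole Adam family to second-order stationary points. For polynomial step sizes, $\beta_t/\eta_t$ must stay above an explicit constant and must not grow as fast as $\log t$. Condition (B) resembles Hajek's criterion for simulated annealing [15], with $\eta_t/\beta_t$ as the temperature. Here the barrier is created by the scaling.

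Several questions remain. We do not decide the case $L\chi\eta_t/\beta_t\to1$, and for diagonal scalings we determine the constant in (A) only up to an absolute factor. The oracle in Theorem 4(c) is discontinuous in $x$, which the model of [2] permits, so Adam itself may have a wider window under smooth oracles. Finally, our results are asymptotic, and our assumptions on the noise and the critical points are stronger than those needed for unscaled methods.

# Appendix

Symbols introduced inside a proof are local to it. For any sequence, $\Delta a_t=a_{t+1}-a_t$.

## A. Proof of Lemma 2

Drop the index $t$ and put
$$
w=\Gamma Sv,\qquad y=(1+n)v-g,\qquad \nu=\frac1{1+2n},\qquad p=(1+n)\nu=\frac{1+\nu}2 .
$$
By (A), $\eta=O(\beta)$. The update gives
$$
\Delta v=\beta(nv-y+\xi),\qquad \Delta x=-\frac\eta\Gamma w+O\big(\eta\beta(\sqrt D+1)\big).
$$
By smoothness, $\Delta g=\beta h$ with $\|h\|\le\vartheta\|w\|+O(\beta(\sqrt D+1))$. Hence
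$$
\begin{aligned}
\Delta F&=\frac\eta\Gamma\big[\langle y,w\rangle-(1+n)\langle v,w\rangle\big]+O(\eta\beta(D+1)),\\
\gamma\,\Delta Q&=\frac\eta\Gamma\big[p\langle y+nv,\;nv-y+\xi\rangle-\nu\langle y,h\rangle\big]+O(\eta\beta(D+1)).
\end{aligned}
$$
The remaining part of $\Delta W$ is $\Delta\gamma\cdot Q(v_{t+1},g_{t+1})$, which is $o(\eta)(D+\beta^2)$ by Assumption 3. These expansions prove the bound on $|\Delta W|$. With $\ell=p(y+nv)/\Gamma$, they also give
$$
\Delta W\le\frac\eta\Gamma B+\eta\langle\ell,\xi\rangle+o(\eta)D+C\eta\beta,
$$
where
$$
B=(1+\nu\vartheta)\|y\|\|w\|-(1+n)\langle v,w\rangle+p\,(n^2\|v\|^2-\|y\|^2).
$$

Write $1+\nu\vartheta=2p\vartheta'$ with $\vartheta'<1$, and use $2\vartheta'\|y\|\|w\|\le\vartheta'^2\|y\|^2+\|w\|^2$. Since $(S-c_lI)(c_uI-S)\succeq0$, we have
$$
\|w\|^2+n^2\|v\|^2\le\Gamma(c_l+c_u)\langle v,w\rangle=(\Gamma\chi+2n)\langle v,w\rangle .
$$
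Together with $1+n=p(1+2n)$, this gives
$$
B\le-p\big[(1-\Gamma\chi)\langle v,w\rangle+(1-\vartheta'^2)\|y\|^2\big].
$$
Finally, $\Gamma\chi<1$ and $\langle v,w\rangle\ge\Gamma c_l\|v\|^2$, so $B\le-cD$. This absorbs the term $o(\eta)D$ for large $t$. ∎

## B. Proof of Theorem 1

**A maximal inequality.** Fix a large $k$. For $t\ge k$, Hoeffding's lemma gives
$$
\mathrm E_t\exp\big(\theta\eta_t\langle\ell(v_t,g_t),\xi_t\rangle\big)\le\exp(C\theta^2\eta_t^2D_t)\le\exp(\theta\alpha\eta_tD_t),\qquad \theta=\frac{\alpha}{C\eta_k}.
$$
Apply Ville's inequality to the resulting supermartingale and use Lemma 2. With conditional probability at least $1-\delta$ given $\mathcal F_k$,
$$
W_l\le W_k+C\eta_k\log\frac1\delta-\sum_{t=k}^{l-1}\eta_t(\alpha D_t-C\beta_t)\qquad\text{for all }l\ge k.\tag{4}
$$
Take $\delta=k^{-2}$. By Borel–Cantelli, almost surely (4) holds for all large $k$, and its second term on the right tends to zero. We work on this event. In particular, $W_{k+1}\le W_k+o(1)$.

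**Convergence of $W_t$.** By Assumption 1(i), the critical set $Z$ is nonempty and compact, and $\|\nabla F\|$ is bounded away from zero outside any neighborhood of $Z$. By (ii), $F$ is locally constant on $Z$, so $F(Z)$ is finite. A finite cover of $Z$ now gives
$$
\min\{1,\operatorname{dist}(F(x),F(Z))\}\le C\|\nabla F(x)\|^2\qquad\text{for all }x.\tag{5}
$$
Since $0\le W_t-F(x_t)\le CD_t$, it follows that $\min\{1,\operatorname{dist}(W_t,F(Z))\}\le CD_t$.

Suppose $\liminf W_t<\limsup W_t$. Choose $p<q$ strictly between them with $[p,q]\cap F(Z)=\emptyset$. There are arbitrarily late times $k\le l$ such that $W_{k-1}<p$, $W_l>q$, and $W_t\in[p,q]$ for $k\le t<l$. For these $t$, $D_t$ is bounded away from zero, so the summands in (4) are nonnegative. Then $W_l\le p+o(1)$, a contradiction.

Similarly, if $W_t\to\infty$, the summands are eventually nonnegative and (4) bounds $W_l$, which is impossible. Since $W_t\ge\inf F$, the sequence $W_t$ has a finite limit.

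**Convergence of the gradient.** For large $k$, choose $l$ with $\sum_{t=k}^{l-1}\eta_t\in[1,2]$. By (4), $\sum_{t=k}^{l-1}\eta_tD_t\to0$ as $k\to\infty$. Thus $\min_{k\le t<l}\|g_t\|\to0$. By Cauchy–Schwarz,
$$
\sum_{t=k}^{l-1}\|\Delta x_t\|\le C\sum_{t=k}^{l-1}\eta_t(\sqrt{D_t}+\beta_t)\to0 .
$$
Hence $g_k\to0$ and $\Delta x_k\to0$. By Assumption 1(i), $(x_t)$ is bounded. Its limit set is therefore a connected subset of $Z$, and $F$ is constant on it. ∎

## C. Proof of Theorem 2

As in [5], we show that the iterates reach a region from which they have a fixed chance of leaving. We bound the probability of reaching it by tilting the noise, the usual device for large deviation lower bounds.

**Step 0: Localization.** Let $\mu$ be an eigenvalue of $\nabla^2F(z)$ at a critical point $z$. Applying (5) along an eigenvector gives $|\mu|/2\le C\mu^2$. So nonzero eigenvalues at critical points have modulus at least some $2\lambda_0>0$.

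It follows that the strict saddles with a given value of $F$ form a compact, relatively open subset $Z^*$ of the critical set. There are finitely many such sets. By Theorem 1, a limit set that meets $Z^*$ lies inside $Z^*$.

Fix $Z^*$ and normalize $F=0$ on it. Choose $\rho_0>0$ so that
$$
|F|\le C\|\nabla F\|^2,\qquad\lambda_{\min}(\nabla^2F)\le-\lambda_0\tag{6}
$$
on the closed $3\rho_0$-neighborhood of $Z^*$. Let $U$ be its $\rho_0$-neighborhood. It suffices to show that almost surely $x_t\notin U$ infinitely often.

Put $P_t=\|g_t\|^2+\gamma_t\|v_t\|^2$. Then $P_t\le CD_t$ and $\eta_tD_t\le C\beta_tP_t$. If $x_t\in U$, then $|W_t|\le CP_t$. Expanding the squares gives
$$
\Delta P_t=2\eta_t\langle v_t,\xi_t\rangle+O\big(\eta_t(D_t+\beta_t)\big).\tag{7}
$$

**Step 1: Leaving from below the saddle level.** Let $M$ be a large constant. Suppose $k$ is large, $x_k\in U$ and $W_k\le-M\beta_k$. With conditional probability at least $1/2$, inequality (4) holds with $\delta=1/2$.

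For $M$ large, the term $C\eta_k\log2$ is at most $M\beta_k/2$. Also, for $t\ge k$, the conditions $x_t\in U$ and $W_t\le-M\beta_k/2$ imply $\alpha D_t-C\beta_t\ge\beta_k$. By induction, as long as the iterates remain in $U$,
$$
W_l\le-\frac{M\beta_k}2-\beta_k\sum_{t=k}^{l-1}\eta_t .
$$
Since $W_l\ge\inf F$, the iterates leave $U$ on this event.

Fix a large $t_0$ and define
$$
T=\inf\{t\ge t_0:\ x_t\notin U\ \text{ or }\ W_t\le-M\beta_t\}.
$$
We will prove that $T<\infty$ almost surely. This suffices. Indeed, let $A_s$ be the event that $x_t\in U$ for all $t\ge s$. Then $\mathrm P(A_s\mid\mathcal F_{t_0})\le1/2$ for all large $t_0$, and Lévy's zero–one law gives $\mathrm P(A_s)=0$.

From now on, constants may depend on $t_0$.

**Step 2: A moment bound before $T$.** By Lemma 2 and (7), $|\Delta W_t|+|\Delta P_t|\le C\beta_t(P_t+1)$. Hence there is $M'\ge M$ such that, for each $\delta\in(0,1]$ and all large $t<T$,
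$$
W_{t+1}+\delta P_{t+1}\ge-M'\beta_{t+1}.\tag{8}
$$
Let $Y_t=W_t+\delta P_t+M'\beta_t$ with a small fixed $\delta$. For large $t<T$ we have $\delta P_t\le Y_t\le C(D_t+\beta_t)$ and $Y_{t+1}\ge0$. Lemma 2 and (7) give
$$
\mathrm E_tY_{t+1}\le Y_t-\alpha\eta_tD_t+C\eta_t\beta_t\le(1-c\eta_t)Y_t+C\eta_t\beta_t .
$$
So the finite numbers $y_t=\mathrm E[Y_t1_{T>t}]/\beta_t$ satisfy
$$
y_{t+1}\le(1+o(\eta_t))\big((1-c\eta_t)y_t+C\eta_t\big).
$$
They are therefore bounded, which yields
$$
\mathrm E[P_t1_{T>t}]\le C\beta_t .\tag{9}
$$

**Step 3: A perturbed objective.** Suppose $q=\mathrm P(T=\infty)>0$. We choose constants in this order: $\kappa$, then $\epsilon,\delta,N$, then $\rho$, then $\Theta$.

Split time into consecutive blocks $[k,k')$ with $\sum_{t=k}^{k'-1}\eta_t\in[\Theta,\Theta+1]$, and consider a sufficiently late block. On it, $\eta_t/\eta_k$ and $\beta_t/\beta_k$ lie in $[1/2,1]$.

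On $\{T>k\}$, let $H=\nabla^2F(x_k)$ and let $-\lambda$ be its least eigenvalue, so that $\lambda\in[\lambda_0,L]$. Choose an $\mathcal F_k$-measurable vector $b$ with
$$
Hb=-\lambda b,\qquad\|b\|^2=N\beta_k .
$$
On $\{T\le k\}$, set $b=0$. Take $\rho\le\rho_0$ such that $\|\nabla^2F(x)-\nabla^2F(x')\|\le\epsilon$ whenever $x'\in U$ and $\|x-x'\|\le2\rho$. On $\{T>k\}$, define
$$
\tau=\min\big\{T,\ k',\ \inf\{t\ge k:\|x_t-x_k\|>\rho\}\big\},\qquad \tilde D_t=\|v_t\|^2+\|g_t+b\|^2 .
$$
Up to time $T$, $v_t$ is bounded by a constant, being an average of bounded vectors. So for $k\le t<\tau$, the points $x_t$, $x_{t+1}$ and $x_t-b/\lambda$ lie within $2\rho$ of $x_k$.

We claim that there is $\kappa\in(0,1)$ such that, for all $\epsilon\le\kappa$ and all large $N$,
$$
\tilde D_t\ge\kappa^2\|b\|^2\qquad(k\le t<\tau).\tag{10}
$$
Suppose (10) fails at time $t$, and put $x'=x_t-b/\lambda$. Then
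$$
\nabla F(x')=g_t+b+O(\epsilon\|b\|)=O(\kappa\|b\|).
$$
By (6), $F(x')\le C\kappa^2\|b\|^2$. A Taylor expansion at $x'$ gives
$$
F(x_t)\le\Big(-\frac1{2\lambda}+C\kappa\Big)\|b\|^2 .
$$
Moreover,
$$
\gamma_tQ(v_t,g_t)\le\gamma_tQ(0,-b)+C\kappa\|b\|^2\le\Big(\frac\vartheta{2L}+C\kappa\Big)\|b\|^2 .
$$
Since $\lambda\le L$, a small $\kappa$ gives $W_t\le-(1-\vartheta)N\beta_k/(4L)$. For large $N$ this is at most $-M\beta_t$, contradicting $t<T$. This proves (10).

With $\kappa$ fixed, (10) implies, for $k\le t<\tau$,
$$
D_t+\|b\|^2\le C\tilde D_t,\qquad\beta_t\le C\tilde D_t/N,\qquad\|\Delta x_t\|\le C\eta_t\tilde D_t^{1/2}.\tag{11}
$$
Here $C$ does not depend on $\epsilon$, $\delta$ or $N$.

**Step 4: Tilting the noise.** Define
$$
\frac{d\tilde{\mathrm P}}{d\mathrm P}=\prod_{t=k}^{k'-1}\big(1+\langle b,\Sigma_t^{-1}\xi_t\rangle\big).
$$
In a late block, each factor is positive and has conditional mean one. Thus $\tilde{\mathrm P}$ is a probability measure that agrees with $\mathrm P$ on $\mathcal F_k$, and $\tilde{\mathrm E}_t\xi_t=b$ within the block. Using $\log(1+s)\le s$, we get
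$$
\mathrm{KL}(\tilde{\mathrm P}\|\mathrm P)\le\frac{(k'-k)N\beta_k}{\sigma_0^2}\le\frac{2(\Theta+1)N}{\sigma_0^2}\cdot\frac{\beta_k}{\eta_k}.\tag{12}
$$

The same iterates solve (1) for the objective $F+\langle b,\cdot\rangle$ with noise $\xi_t-b$, which is centered under $\tilde{\mathrm P}$. Lemma 2 applies to this objective. For $k\le t<\tau$, its linear term satisfies
$$
\langle b,\Delta x_t\rangle=-\lambda^{-1}\langle b,H\Delta x_t\rangle=-\lambda^{-1}\langle b,\Delta g_t\rangle+O(\epsilon\eta_t\tilde D_t).
$$
Accordingly, set
$$
\tilde Y_t=F(x_t)-\lambda^{-1}\langle b,g_t\rangle+\gamma_tQ(v_t,g_t+b)+\delta P_t .
$$
By Lemma 2, (7) and (11), for $k\le t<\tau$,
$$
\tilde{\mathrm E}_t\Delta\tilde Y_t\le-\big(2\alpha-C\epsilon-C\delta-C/N\big)\eta_t\tilde D_t\le-\alpha\eta_t\tilde D_t,
$$
where we now fix $\epsilon,\delta$ small and $N$ large. Expanding $Q$ also gives
$$
|\tilde Y_t-W_t-\delta P_t|\le C\big(\|b\|\sqrt{P_t}+\|b\|^2\big)\le\frac\delta2P_t+C\|b\|^2 .
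$$
Hence $\tilde Y_k\le C(P_k+\beta_k)$. By (8) with $\delta/2$ in place of $\delta$, we also have $\tilde Y_\tau\ge-C\beta_k$. Optional stopping and (9) yield
$$
\tilde{\mathrm E}\Big[1_{T>k}\sum_{t=k}^{\tau-1}\eta_t\tilde D_t\Big]\le C_1\beta_k,\tag{13}
$$
where $C_1$ does not depend on $\Theta$ or $k$.

**Step 5: Summing over blocks.** By (10) and (13),
$$
\tilde{\mathrm P}(T>k,\ \tau=k')\le\frac{C_1}{\kappa^2N\Theta}.
$$
Fix $\Theta$ so that this is at most $q/4$. By (11), (13) and Cauchy–Schwarz, $\tilde{\mathrm E}[1_{T>k}\|x_\tau-x_k\|^2]=O(\beta_k)$. So in late blocks, $\tilde{\mathrm P}(T>k,\ \|x_\tau-x_k\|>\rho)\le q/4$.

Since $\tilde{\mathrm P}(T>k)\ge q$, we conclude that $\tilde{\mathrm P}(k<T<k')\ge q/2$. The ratio $\beta_k/\eta_k$ is bounded away from zero, so Lemma 1 and (12) give
$$
\mathrm P(k<T<k')\ge\exp(-C_2\beta_k/\eta_k).
$$
These events are disjoint for different blocks, so the right sides are summable. On each late block, $\beta_t/\eta_t\ge\beta_k/(2\eta_k)$, and therefore
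$$
\sum_{t=k}^{k'-1}\eta_te^{-2C_2\beta_t/\eta_t}\le(\Theta+1)e^{-C_2\beta_k/\eta_k}.
$$
Thus the series in (B) converges for $K=2C_2$, a contradiction. Hence $T<\infty$ almost surely. ∎

## D. Proof of Theorem 3

Put $m=(c_u+c_l)/2$, $r=(c_u-c_l)/2$ and $\Gamma_t=L\gamma_t$. Use $S_t=mI$ before a large time $k$. The noiseless update is then linear, and it is invertible because $\beta_t<1$. Hence
$$
(g_k,v_k)=(a_1x_0,\ a_2x_0)+O(1)\quad\text{as }\|x_0\|\to\infty,\tag{14}
$$
for real scalars $(a_1,a_2)\ne(0,0)$.

In both cases we show that $\|g_t\|+\sqrt{\Gamma_t}\|v_t\|$ grows at least like $\exp(c\sum_{j<t}\sqrt{\eta_j\beta_j})$. Assumption 3 gives $\log\Gamma_t=o(\sum_{j<t}\sqrt{\eta_j\beta_j})$, so $\|g_t\|+\|v_t\|\to\infty$. If $g_t$ were bounded, $v_t$ would be bounded too. Thus $x_t=g_t/L$ is unbounded.

**(a)** Identify $\mathbb R^2$ with $\mathbb C$. Let $p=\sqrt{c_lc_u}$ and $z=p+i\sqrt{p\chi}$. Since $p\chi=(p-c_l)(c_u-p)$, we have $|z-m|=r$.

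For $t\ge k$, take $S_t=mI+rR_t$, where $R_t$ is a reflection of the plane sending $v_{t+1}$ to $(z-m)v_{t+1}/r$. Then $S_t$ is symmetric with eigenvalues $c_l$ and $c_u$, and $S_tv_{t+1}=zv_{t+1}$. The recursion becomes
$$
\Delta v_t=\beta_t(g_t-v_t+\xi_t),\qquad\Delta g_t=-\beta_t\Gamma_tz\,v_{t+1}.
$$

The roots of $\mu^2+\mu+\Gamma_tz=0$ are $\mu_t^\pm=(-1\pm\sqrt{1-4\Gamma_tz})/2$, with the principal square root. We have $\operatorname{Re}\mu_t^-<0$, and
$$
\operatorname{Re}\mu_t^+>0\iff|1-4\Gamma_tz|>1+4\Gamma_tp\iff\Gamma_t\chi>1 .
$$
As $\Gamma_t\to\infty$, $\mu_t^\pm/\sqrt{\Gamma_t}\to\pm\sqrt{-z}$, which has nonzero real and imaginary parts. By compactness, $|\mu_t^\pm|$, $\pm\operatorname{Re}\mu_t^\pm$ and $|\operatorname{Im}\mu_t^\pm|$ all lie between $c\sqrt{\Gamma_t}$ and $C\sqrt{\Gamma_t}$ for large $t$.

Let $\omega_t=\beta_t\sqrt{\Gamma_t}=\sqrt{L\eta_t\beta_t}$ and $e_t^\pm=g_t+\mu_t^\pm v_t$. Then $|e_t^+|+|e_t^-|$ is comparable to $|g_t|+\sqrt{\Gamma_t}|v_t|$. Assumption 3 gives $\Delta\mu_t^\pm=o(\omega_t)\sqrt{\Gamma_t}$. Substituting the recursion, we get
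$$
e_{t+1}^\pm=(1+\beta_t\mu_t^\pm)e_t^\pm+o(\omega_t)(|e_t^+|+|e_t^-|)+O(\omega_t).
$$

By (14) and the bound on $\operatorname{Im}\mu_k^+$, there is $K\ge1$, independent of $k$, such that $|e_k^-|\le K|e_k^+|$ for large $|x_0|$. Also, $|e_k^+|\to\infty$ as $|x_0|\to\infty$.

Whenever $|e_t^-|\le K|e_t^+|$ and both $t$ and $|e_t^+|$ are large, the last display gives, for a fixed $c'>0$,
$$
|e_{t+1}^+|\ge(1+c'\omega_t)|e_t^+|,\qquad|e_{t+1}^-|\le|e_t^-|+c'\omega_t|e_t^+|\le K|e_{t+1}^+| .
$$
The required growth follows by induction.

**(b)** Put $y_t=\sqrt{m\Gamma_t}\,v_t$, $\omega_t=\beta_t\sqrt{m\Gamma_t}$ and $\rho=r/(2m)\le1/2$. Let $\theta_t$ be the polar angle of $q_t=(g_t,y_t)$. For $t\ge k$, take $S_t=m(1-\rho\sin2\theta_t)$. Then
$$
\Delta q_t=\omega_t\big[f(q_t)-(m\Gamma_t)^{-1/2}(0,y_t)+o(\|q_t\|)+O(1)\big],
$$
where $f(g,y)=(-(1-\rho\sin2\theta)y,\ g)$.

Along the vector field $f$,
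$$
(\log\|q\|)'=\frac\rho4(1-\cos4\theta),\qquad\theta'=1-\rho\sin2\theta\sin^2\theta\in[1/2,3/2].
$$
So $\Lambda(q)=\log\|q\|+\frac\rho{32}\sin4\theta$ satisfies
$$
\langle\nabla\Lambda,f\rangle=\frac\rho4\big[1-(1-\theta'/2)\cos4\theta\big]\ge\frac\rho{16}.
$$
We also have $\|\nabla\Lambda\|\le2/\|q\|$ and $\|\nabla^2\Lambda\|\le C/\|q\|^2$.

Since $\chi\le2r^2/m$, the hypothesis gives $m\Gamma_t\rho^2\ge\Gamma_t\chi/8\ge2^{12}$. The damping term therefore costs at most $2(m\Gamma_t)^{-1/2}\le\rho/32$. Hence $\Lambda(q_{t+1})\ge\Lambda(q_t)+\rho\omega_t/64$ whenever $t$ and $\Lambda(q_t)$ are large. By (14), the induction starts for large $|x_0|$. ∎

## E. Proof of Theorem 4

**(a)** Translate so that $z=0$. We prove the claim for any diagonal scaling satisfying Assumption 2 with the following property. There are $m>r>0$ such that, for $t\ge k$, whenever $|x_{t,i}|\ge\beta_t^{3/4}$ and $|v_{t,i}|\ge\beta_t^{3/4}$,
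$$
s_{t,i}\ge m+r\ \text{ if }x_{t,i}v_{t,i}>0,\qquad s_{t,i}\le m-r\ \text{ if }x_{t,i}v_{t,i}<0.\tag{15}
$$
Rule (3) has this property. The constant $c_*$ will depend only on $m,r,c_u,\sigma,\sigma_0$. The numbers $\epsilon_k$ will depend only on these, $F$, $\lambda$ and the schedule.

*Rescaling.* Put $K=c_*/\lambda$. A late window starting at $j$, with total step size in $[1,2]$, contributes at least $e^{-2K\beta_j/\eta_j}$ to the convergent series $\sum_t\eta_te^{-K\beta_t/\eta_t}$. Hence $\beta_t/\eta_t\to\infty$.

With $\theta>0$ to be chosen, define
$$
R_t=\frac{2K\beta_t}{\theta\eta_t},\qquad X_t=\frac{\sqrt{\beta_t}}{\eta_t}x_t,\qquad V_t=\frac{v_t}{\sqrt{\beta_t}},\qquad A=8m+2 .
$$
Then $R_t\to\infty$, $\Delta R_t=o(\beta_t)$, and $\sum_t\beta_tR_te^{-\theta R_t}<\infty$.

Let $T$ be the first $t\ge k$ with $\|V_t\|_\infty\ge2R_t$ or $\|X_t\|_\infty\ge AR_t$. On $\{T=\infty\}$, we have $x_t=O(\sqrt{\beta_t})\to0$.

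Take $k$ large and $k\le t<T$. Then $\|g_t\|_\infty\le\zeta\sqrt{\beta_t}$ with $\zeta=2Ac_*/\theta$, and $\|v_t\|_\infty\le\sigma+1$. Fix a coordinate and drop the indices. The update gives
$$
\Delta V=\beta\big(g/\sqrt\beta-V\big)+\sqrt\beta\,\xi+o(\beta)(1+|V|),\qquad\Delta X=-\beta sV+o(\beta).
$$
Both increments are $O(\sqrt\beta)$, because $\beta|V|\le(\sigma+1)\sqrt\beta$. Also $\mathrm E_t(\Delta V)^2\ge\operatorname{Var}_t(V_{t+1})\ge\sigma_0^2\beta$.

*The restoring drift.* If $X\ge R$, then $x\ge\beta^{3/4}$. By (15), either $sV\ge mV+r|V|$ or $|V|<\beta^{1/4}$. In both cases,
$$
\Delta X\le-\beta(mV+r|V|)+o(\beta).
$$
Following the perturbed test function method [16], we add the corrector
$$
\phi(V)=-mV-\frac r2\sqrt{1+V^2}.
$$
It has $|\phi'|\le2m$, $\phi''=-\frac r2(1+V^2)^{-3/2}$, a bounded third derivative, and $-V\phi'(V)\le mV+\frac r2|V|$. So, when $X\ge R$,
$$
\mathrm E_t\Delta(X+\phi(V))\le-\beta\Big[\frac r2|V|+\frac{r\sigma_0^2}{4(1+V^2)^{3/2}}-2m\zeta-o(1)(1+|V|)\Big].\tag{16}
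$$
Let
$$
c_0=\min\Big\{1,\ \inf_V\Big(\frac r4|V|+\frac{r\sigma_0^2}{4(1+V^2)^{3/2}}\Big)\Big\}>0.
$$

Consider the two pairs $(J,B)=(V,\,1)$ and $(J,B)=(X+\phi(V),\,4m+1)$. For large $k$, both satisfy $\mathrm E_t\Delta J=O(\beta R)$ and $|\Delta J|\le C_0\sqrt\beta$, where $C_0$ depends only on $m,c_u,\sigma$. Choose
$$
\theta=\frac{c_0}{4C_0^2},\qquad c_*=\frac{\theta c_0}{16mA},
$$
so that $2m\zeta=c_0/4$.

In both cases, $J\ge BR$ implies $\mathrm E_t\Delta J\le-c_0\beta/2$. For $J=V$, this follows from $R\to\infty$. For the second pair, $|V|<2R$ gives $|\phi(V)|\le4mR$. Hence $J\ge BR$ forces $X\ge R$, and (16) applies.

*The exit probability.* Put $\Psi_t=\exp(\theta(J_t-(B+1)R_t))$, and use $e^s\le1+s+s^2$ for $|s|\le1$. If $J_t\ge BR_t$, then $\mathrm E_t\Psi_{t+1}\le\Psi_t$. Otherwise $\Psi_t\le e^{-\theta R_t}$. In either case,
$$
\mathrm E_t\Psi_{t+1}\le\Psi_t+C\beta_tR_te^{-\theta R_t}\qquad(k\le t<T).
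$$
The same holds with $(-X,-V)$ in place of $(X,V)$, so we obtain $4d$ such processes.

The initial condition gives $|V_k|=o(1)$ and $|X_k|=o(R_k)$, so each process starts at most at $e^{-\theta R_k}$. If $T<\infty$, at least one of them is at least $1$ at time $T$. Indeed, either some $|V_{T,i}|\ge2R_T$, or some $|X_{T,i}|\ge AR_T$ with $|V_{T,i}|<2R_T$. Optional stopping gives
$$
\mathrm P(T<\infty\mid\mathcal F_k)\le4d\Big(e^{-\theta R_k}+C\sum_{t\ge k}\beta_tR_te^{-\theta R_t}\Big)=:\epsilon_k\to0 .
$$

**(b)** Let $f'(y)=c\,y(y^2-1)/(1+y^2)^{3/2}$, with $c>0$ so small that $|f'|\le1/2$ and $|f''|\le1$. For $0<\lambda\le L$, the function
$$
F(x)=f(\lambda x)/\lambda
$$
is Morse and satisfies Assumption 1(i) and (ii). It has a local maximum at $0$, and $|F'(x)|\le\min\{1/2,\lambda|x|\}$.

Since (B) fails, the series in (a) converges for small $\lambda$. Take noise uniform on $[-1,1]$, fix $k$ with $\epsilon_k<1$, and take $x_0$ close enough to $0$. With positive probability, the first $k$ noise values are so small that $|x_k|,|v_k|\le\beta_k^{3/4}$. Part (a) then applies.

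**(c)** Use the same $F$. Given an amplitude function $a(x)\in[1,6]$, let the oracle return $\pm a(x)$ with probabilities $\frac12(1\pm F'(x)/a(x))$. It is unbiased, and we may take $\sigma=7$ and $\sigma_0^2=3/4$. Adam's scaling lies in $[1/(6+G_0),1/G_0]$. Define $m,r$ by
$$
m+r=\frac1{3+G_0},\qquad m-r=\frac1{4+G_0}.
$$
These constants determine $c_*$. Fix $\lambda$ so that the series in (a) converges, and then take $k$ large.

*Constructing the oracle.* The possible histories of signs form a binary tree. We assign amplitudes to its nodes in breadth-first order. At depth $t<k$, the amplitude is taken in $[1,2]$. At depth $t\ge k$, it is taken in $[1,2]$ if $x_tv_t>0$, and in $[5,6]$ otherwise.

With amplitude $a$, the two children of a node have positions
$$
x_t-\eta_t\frac{(1-\beta_t)v_t\pm\beta_ta}{\sqrt{(1-\beta')u_t+\beta'a^2}+G_0}.
$$
These two positions are distinct, and each is analytic in $a>0$. Each is also nonconstant. At the root, this follows from $u_0=v_0=0$ and $G_0>0$. At other nodes $u_t>0$, so the denominator is strictly convex while the numerator is affine and not identically zero.

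By excluding finitely many amplitudes at each node, we can therefore give all nodes distinct positions. Define $a(x)$ to be the amplitude of the node at position $x$, and put $a(x)=1$ if there is no such node. This is a Borel function of $x$ alone.

*Choosing $x_0$.* Up to depth $k$, the displacements $x_t-x_0$ do not depend on $x_0$. We may thus fix $x_0$ after assigning the amplitudes at depths below $k$.

Follow the branch on which the oracle's sign is opposite to that of $v_t$, with either sign when $v_t=0$. Along it, $|v_{t+1}|\le\max\{(1-\beta_t)|v_t|,2\beta_t\}$. For large $t$, Assumption 3 gives
$$
\frac{|v_{t+1}|}{\beta_{t+1}}\le\max\Big\{\Big(1-\frac{\beta_t}2\Big)\frac{|v_t|}{\beta_t},\ 3\Big\}.
$$
Since $\sum_t\beta_t=\infty$, we get $|v_k|\le3\beta_k\le\beta_k^{3/4}$ for large $k$, uniformly over the amplitudes. Choose $x_0$ so that this branch has $x_k=0$. The branch has probability at least $4^{-k}$.

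*Checking (15) on its continuations.* Fix $n_0$ with $36(1-\beta')^{n_0}\le5$. The increments of $x_t$ and $v_t$ are $O(\beta_t)$. So if $t\ge k$ and $|x_t|,|v_t|\ge\beta_t^{3/4}$, then $x_jv_j$ has the same nonzero sign for all $t-n_0<j\le t$. Since $x_k=0$, all these $j$ exceed $k$.

If that sign is positive, then $u_{t+1}\le4+5=9$. If it is negative, then $u_{t+1}\ge25(1-5/36)>16$. This is (15). By the proof of (a), Adam converges to the local maximum $0$ with probability at least $4^{-k}(1-\epsilon_k)>0$. ∎
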